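\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Open problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\B}{\mathsf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\aG}{\alpha_{\mathrm G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mar}{mar}

\title{Stable algorithms cannot find small isolated clusters\\ of the spherical perceptron away from Gardner's density}
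\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical perceptron asks for a unit vector in $\R^N$ whose inner products with $M\sim\alpha N$ Gaussian patterns all lie in a given set $U$. Gong, Huang, Li and Sellke asked whether a stable algorithm can locate a small cluster of solutions that is separated from all other solutions.

When $U$ is a finite union of intervals, we show that the answer is no at all densities but at most one. Let $\aG=1/\E\dist(Z,U)^2$ be Gardner's density, where $Z\sim\mathcal N(0,1)$. For $\alpha\ne\aG$, an algorithm that is stable at noise level $1/N$, such as a polynomial of degree $o(N)$, locates an isolated cluster of fixed radius $\delta\le\delta_0(\alpha,U)$ with probability $o(1)$. For half-spaces of negative margin this holds at every density. For very negative margins we show that such clusters exist, with probability bounded below along a sequence of sizes, at a density where linear programming finds solutions. For positive margins the exception at $\aG$ does occur.

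The proof uses a law that holds for every compact set of unit weight vectors: in a small isolated cluster located by a stable algorithm, the inner products are distributed approximately as the point of $U$ nearest to $Z$. For binary weights this lowers the known bound of $0.84233$ on the success probability to $o(1)$, in both the asymmetric and symmetric models, at every sufficiently small linear isolation radius.
\end{abstract}

\section{Introduction}

The perceptron is a one-layer neural network, and storing random patterns in it is a basic random constraint satisfaction problem \cite{Gar88}. With binary weights, almost all solutions are at linear distance from every other solution, at every satisfiable positive density \cite{PX21,ALS21,GL26}. Efficient algorithms nevertheless succeed at low density \cite{KR98}. The explanation proposed in \cite{BIL15} is that algorithms avoid the isolated solutions.

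Gong, Huang, Li and Sellke \cite{GHLS26} proved a form of this statement: in the asymmetric binary perceptron, stable algorithms locate an isolated solution with probability at most $0.84233+o(1)$. Their third open problem asks what happens for spherical weights, where an isolated solution should mean a small, well-separated cluster. Their argument does not reach this case, because it rests on the event that a region contains exactly one solution. This paper addresses the spherical problem.

\subsection{Perceptron models}
Let $G\in\R^{M\times N}$ have i.i.d.\ $\mathcal N(0,1)$ entries and rows $g^1,\dots,g^M$, with $M/N\to\alpha\in(0,\infty)$. Throughout, $U\subsetneq\R$ is a nonempty finite union of disjoint closed intervals of positive, possibly infinite, length. For a compact set of weights $\Sigma_N\subseteq\Sph$, the solution set is
\[
\cS(G)=\{x\in\Sigma_N:\ \ip{g^a}{x}\in U\text{ for all }1\le a\le M\}.
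\]
We call the numbers $\ip{g^a}x$ the \emph{fields} of $x$. The spherical model has $\Sigma_N=\Sph$ and the binary model has $\Sigma_N=\{\pm N^{-1/2}\}^N$. Let $Z\sim\mathcal N(0,1)$, with distribution function $\Phi$, and put
\[
\Delta^2=\E\dist(Z,U)^2,\qquad \aG=\Delta^{-2}.
\]

\paragraph{Satisfiability threshold.} Consider the spherical model with $U=[\kappa,\infty)$. For $\kappa\ge0$ the problem is convex and its threshold is $\aG$, as predicted by Gardner \cite{Gar88} and proved in \cite{ST03,Sto13}. For $\kappa<0$ the problem is not convex, and it serves as a mean-field model of jamming \cite{FP16}.

\paragraph{Algorithms.} As $\kappa\to-\infty$, the threshold is $(1+o(1))\log|\kappa|/\Phi(\kappa)$, and a linear program finds solutions up to density $(1-o(1))/\Phi(\kappa)$ \cite{MZZ24}.

\subsection{Main results: algorithmic hardness of locating isolated clusters}

\begin{definition}[Stability]
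An algorithm is a sequence of measurable maps $\cA_N(G,\omega)$ into the closed unit ball of $\R^N$, where $\omega$ is an independent seed. Let $\widetilde G=\sqrt{1-\eta}\,G+\sqrt\eta\,G'$, with $G'$ an independent copy of $G$. The algorithm is \emph{stable} if
\[
\E\|\cA_N(G,\omega)-\cA_N(\widetilde G,\omega)\|^2\to0\qquad\text{for }\eta=1/N.
\]
\end{definition}

The left side increases with $\eta$. So, after division by $\sqrt N$, this class contains the stable algorithms of \cite{GHLS26}, which use $\eta\gg\log N/N$. By Hermite expansion it also contains every polynomial of degree $o(N)$ with bounded mean squared norm, followed by projection onto the ball.

\begin{definition}[Locating an isolated cluster]
Let $0<\delta<\delta'$, and write $\B(y,r)$ for the closed Euclidean ball. A point $y$ \emph{locates a $(\delta,\delta')$-isolated cluster} if
\[
\emptyset\ne\cS(G)\cap\B(y,\delta')\subseteq\B(y,\delta).
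\]
The \emph{cluster} is the set $\cS(G)\cap \B(y,\delta)$.
\end{definition}

For example, suppose a set of solutions has diameter at most $d$ and is at distance more than $4d$ from the other solutions. Then any point within $d$ of it locates a $(2d,3d)$-isolated cluster. The radii $\delta,\delta'$ never depend on $N$, but their ratio may be arbitrarily close to one.

\subsubsection{The spherical perceptron}

\begin{theorem}\label{thm:main}
Let $\Sigma_N=\Sph$. Suppose that $\alpha\ne\aG$, or that $\alpha\P[Z\notin U]>1$. There is $\delta_0=\delta_0(\alpha,U)>0$ such that for all $0<\delta\le\delta_0$, all $\delta'>\delta$ and every stable algorithm,
\begin{equation}\label{eq:hard}
\P[\cA_N\text{ locates a $(\delta,\delta')$-isolated cluster}]\to0 .
\end{equation}
\end{theorem}

For $\kappa<0$ we have $\E(\kappa-Z)_+^2=\Phi(\kappa)+\kappa\E(\kappa-Z)_+<\Phi(\kappa)$, that is, $\aG\Phi(\kappa)>1$. This gives the following.

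\begin{corollary}
For $U=[\kappa,\infty)$ with $\kappa<0$, the conclusion of Theorem~\ref{thm:main} holds at every $\alpha>0$.
\end{corollary}

The exceptional density cannot be removed in general. At positive margin the whole solution set shrinks to one small cluster there, and a convex program locates it.

\begin{proposition}\label{prop:convex}
Let $\Sigma_N=\Sph$ and $U=[\kappa,\infty)$ with $\kappa>0$. There is a sequence $M_N$ with $M_N/N\to\aG$ such that, for every $\delta>0$, some stable algorithm satisfies $\emptyset\ne\cS(G)\subseteq\B(\cA_N(G),\delta)$ with probability $1-o(1)$.
\end{proposition}

We also show that the clusters excluded by Theorem~\ref{thm:main} can be present. This happens at a density where the linear program of \cite{MZZ24} finds solutions.

\begin{theorem}\label{thm:exist}
Let $\Sigma_N=\Sph$ and $U=[\kappa,\infty)$, with $\kappa$ below a negative absolute constant. There is $0<\alpha\le1/(5\Phi(\kappa))$ with the following property. For every $\delta>0$, along some sequence of sizes with $M/N\to\alpha$ and with probability bounded away from zero, $\cS(G)$ has a nonempty subset of diameter at most $\delta$ whose distance from the rest of $\cS(G)$ is at least $1/(4|\kappa|)$.
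\end{theorem}

\subsubsection{Arbitrary weights}
Let $\Pi(t)$ be the point of $U$ nearest to $t$, with ties broken to the left. Let $\nu_x$ be the empirical law of the fields of $x$. Let $d_{\rm BL}$ be the distance between laws defined by $1$-Lipschitz test functions with values in $[0,1]$.

\begin{theorem}[Projection law]\label{thm:law}
There is $C=C(\alpha,U)$ such that for all compact $\Sigma_N\subseteq\Sph$, all $0<\delta<\delta'$ and every stable algorithm, the following holds with probability $1-o(1)$. If $\cA_N$ locates a $(\delta,\delta')$-isolated cluster, then every $x$ in the cluster satisfies
\[
d_{\rm BL}\big(\nu_x,\operatorname{Law}(\Pi(Z))\big)\le C\delta^{1/3}.
\]
\end{theorem}

Thus about $M\P[Z\notin U]$ constraints are nearly tight. This is impossible when the weights have too few degrees of freedom.

\begin{theorem}\label{thm:dim}
Fix $B\ge1$ and $\theta\ge0$. Suppose that, for every $\varepsilon\in(0,1)$, the set $\Sigma_N$ contains an $\varepsilon$-net of size at most $(B\varepsilon^{-\theta})^N$. If $\alpha\P[Z\notin U]>\theta$, then there is $\delta_0(\alpha,U,B,\theta)>0$ such that \eqref{eq:hard} holds for all $0<\delta\le\delta_0$, all $\delta'>\delta$ and every stable algorithm.
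\end{theorem}

Weights from a fixed finite alphabet have $\theta=0$, so for them Theorem~\ref{thm:dim} applies at every density. A point that locates an $\iota N$-isolated binary solution in the sense of \cite{GHLS26} locates, after rescaling, a $(\sqrt\iota/3,\sqrt\iota)$-isolated cluster. For $\iota\le9\delta_0^2$ this therefore has probability $o(1)$, for every $U$. This answers Open problem~2 of \cite{GHLS26}, and Open problem~1 for small $\iota$.

\subsection{Related work}

\subsubsection{Isolated perceptron solutions}
The closest work is \cite{GHLS26}, which uses Pitt's correlation inequality. For general $U$ its result covers isolation radii up to $\sqrt N/\log^2N$. Li and Schoenbach \cite{LS26} proved an $o(1)$ bound for online algorithms in binary models, using exchangeability of the columns. El Alaoui and Gamarnik \cite{EG25} ruled out stable sampling in the symmetric binary model. Huang, Sellke and Sun \cite{HSS26} characterize the field laws attainable by dimension-free Lipschitz algorithms. Zhang and Sun \cite{ZS26} show that, above the algorithmic threshold of the zero-margin binary model, every solver is sensitive to noise of level $\gg1/N$. Our results apply also at densities where solutions are easy to find.

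\subsubsection{Marginal stability}
Huang and Sellke \cite{HS25} proved that polynomials of degree $o(N)$ do not find gapped states of the Sherrington--Kirkpatrick model. They also proved that Langevin dynamics does not find wells of a spherical spin glass without external field in bounded time. They note that a strong external field makes the landscape trivial and the well easy to find; Proposition~\ref{prop:convex} is an exception of the same kind. Gapped states and wells come with a quantitative gap in the local fields or in the Hessian. We assume no such gap, and the empty annulus around a cluster may be full of points that violate the constraints by arbitrarily little.

\subsection{Technical overview}

\paragraph{The projection law.} Order the sphere in a fixed way and select the first point $x^*$ of the cluster. Hide $K$ random rows, where $K$ is a large constant. By stability and isolation, $x^*$ is the first feasible point of a set $T$ that does not depend on the hidden rows. The points of $T$ lie near a center whose hidden fields form a Gaussian vector $z$. A subset of Gaussian width $w$ can move these fields by at most about $w$. We prove a converse for arbitrary, nonconvex sets: such a subset can move them by any prescribed vector that is a little shorter than $w$, with small error in every coordinate. So an initial segment of $T$ contains a feasible point as soon as its width is slightly above $\dist(z,U^K)$. The fields of $x^*$ must then be close to the nearest point of $U^K$. Since $x^*$ does not depend on which rows were hidden, this describes all rows.

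\paragraph{The sphere.} Let $V(G)$ be the largest margin in the cluster. Its gradient is proportional to $\lambda x^\top$, where $x$ is the maximizer and $\lambda$ is a vector of Lagrange multipliers. We use two symmetries. Rotating all rows together preserves $V$, and rotating a single row preserves the Gaussian measure. Comparing the two shows that the total squared displacement of the fields is about $N$. The projection law says that it is about $M\Delta^2$. Hence $\alpha\Delta^2=1$. To carry this out on an event of small constant probability, we integrate by parts against a cutoff with small gradient. Such a cutoff exists because the located cluster has margin $\gg1/N$.

\paragraph{Sources of the tools.} The law of $\Pi(Z)$ is the replica-symmetric field distribution at capacity \cite{KA88}, and the outline above parallels M\'ezard's cavity derivation of Gardner's formula \cite{Mez89}. The multistage correction in Lemma~\ref{lem:hit} is in the spirit of \cite{Spe85,KR98}. Lemma~\ref{lem:repair} is a form of Kashin's theorem \cite{Kas77}. The operator $R$ in Section~\ref{sec:calc} is the Onsager correction of the cavity method.

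\subsection{Organization}
The preliminaries close this section. Section~\ref{sec:prop} proves the structural properties of located clusters. Section~\ref{sec:proofs} deduces the main results, and Section~\ref{sec:disc} lists open problems.

\subsection{Notations}
Constants $c,C>0$ depend only on $\alpha$ and $U$ unless stated otherwise. We write w.h.p.\ for probability $1-o(1)$ as $N\to\infty$, and $X\approx Y$ if $\|X-Y\|\to0$ in probability. Norms without a subscript are Euclidean or Frobenius. The gradient in row $a$ is $\nabla_a$. The operators $\E_a$, $\E_I$ and $\E^i$ integrate out row $a$, the rows in $I$, and column $i$ respectively. We put $U_t=\{u:[u-t,u+t]\subseteq U\}$.

Decreasing $\delta'$ only enlarges the event in \eqref{eq:hard}. So in the proofs we assume that $\delta<\delta'\le2\delta$ and that $\delta$ is small in terms of $\alpha$ and $U$.

\subsection{Preliminaries: Gaussian tools and slow maps}
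The Gaussian width of $T$ is $w(T)=\E\sup_{x\in T}\ip gx$. We use Gaussian concentration, Sudakov's minoration and the bound $\|G\|_\op\le C\sqrt N$ w.h.p.\ freely \cite{Ver18}. Let $T,T_1,\dots,T_n\subseteq\B(y,r)$ and let $H$ be a Gaussian matrix with $K$ rows. Concentration and Chevet's inequality give
\begin{gather}
w(T_1\cup\dots\cup T_n)\le\max_iw(T_i)+r\sqrt{2\log n},\label{eq:union}\\
\P\Big[\sup_{x\in T}\|H(x-y)\|>w(T)+2r\sqrt K\Big]\le e^{-K/2}.\label{eq:chevet}
\end{gather}
Gordon's min-max inequality \cite{Gor88} gives, for fixed $\kappa\in\R$ and deterministic compact $T\subseteq\Sph$, that w.h.p.
\begin{equation}\label{eq:gordon}
\min_{x\in T}\|(\kappa\one-Gx)_+\|\ge\big(M\,\E(\kappa-Z)_+^2\big)^{1/2}-w(T)-o(\sqrt N).
\end{equation}
For a vector field $X$ on a Gaussian space with variable $g$, put $\partial^*X=\ip gX-\operatorname{div}X$. Then \cite[Section 1.3]{Nua06}
\begin{equation}\label{eq:div}
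\E[F\,\partial^*X]=\E\ip X{\nabla F},\qquad \E(\partial^*X)^2\le\E\|X\|^2+\E\|\nabla X\|^2 .
\end{equation}
We write $\partial_a^*$ for this operator acting in row $a$ only.

Call a sequence of locally Lipschitz maps $f$ of $G$ \emph{slow} if it is uniformly bounded and $\E\|\nabla f\|^2=o(N)$. Sums and products of slow maps are slow.

\begin{lemma}\label{lem:smooth}
Let $\cA_N$ be stable, and let $E_N$ be events of probability at least $p>0$. There are seeds $\omega_N$ with $\P[E_N\mid\omega_N]\ge p/2$, and a slow map $m$ into the unit ball with $m\approx\cA_N(\cdot,\omega_N)$. For each $N$, the map $m$ is smooth with bounded derivatives.
\end{lemma}
\begin{proof}
By Markov's inequality we can choose $\omega_N$ so that $\P[E_N\mid\omega_N]\ge p/2$ and $A=\cA_N(\cdot,\omega_N)$ is stable. Write $A=\sum_kA_k$ by Hermite degree. Stability gives $\varepsilon_N:=\sum_k\min(1,k/N)\E\|A_k\|^2\to0$. Choose $K_N\to\infty$ with $K_N\varepsilon_N\to0$, and let $m=\sum_ke^{-kK_N/N}A_k$ be the Ornstein--Uhlenbeck average of $A$. Then $\E\|m-A\|^2\le K_N\varepsilon_N$ and $\E\|\nabla m\|^2=\sum_kke^{-2kK_N/N}\E\|A_k\|^2\le N/K_N$.
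\end{proof}

Outside an event of probability $o(1)$, whenever $A$ locates a cluster, $m$ locates the same cluster with slightly changed radii. Arguing along subsequences, it therefore suffices to prove Theorems~\ref{thm:main}, \ref{thm:law} and~\ref{thm:dim} for such a map $m$. We fix one from now on, and define its \emph{cavity fields}
\[
z_a=\ip{g^a}{\E_am},\qquad1\le a\le M.
\]
Let $I\subseteq[M]$ be a uniformly random set of fixed size $K$, and let $y=\E_Im$. The Gaussian Poincar\'e inequality gives $\E\|m-y\|^2\le(K/M)\E\|\nabla m\|^2\to0$. For $a\in I$ we have $z_a-\ip{g^a}y=\ip{g^a}{\E_a(m-y)}$. Hence
\begin{equation}\label{eq:hide}
y\approx m,\qquad (z_a)_{a\in I}\approx(\ip{g^a}y)_{a\in I}.
\end{equation}

\begin{lemma}\label{lem:gauss}
The $W_2$ distance between the empirical law of $z$ and $\mathcal N(0,\|m\|^2)$ tends to zero in probability. The same holds for any slow map in place of $m$, and with rows and columns exchanged.
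\end{lemma}
\begin{proof}
Given $I$ and the other rows, the variables $\ip{g^a}y$, $a\in I$, are i.i.d.\ $\mathcal N(0,\|y\|^2)$. The averages of a bounded Lipschitz function of $z_a$ over $I$ and over $[M]$ differ by $O(K^{-1/2})$ in $L^2$. Apply \eqref{eq:hide}, let $N\to\infty$, and then let $K\to\infty$. This gives the claim in $d_{\rm BL}$. Since $\E z_a^4$ is uniformly bounded, it also holds in $W_2$.
\end{proof}

\section{Properties of isolated clusters}\label{sec:prop}

\subsection{Wide sets hit every nearby box}

\begin{lemma}\label{lem:hit}
There is an absolute constant $L$ with the following property. Let $T\subseteq\B(0,r)\subseteq\R^n$ be compact, let $b\in\R^K$, and let $H$ be a $K\times n$ Gaussian matrix. If $w(T)\ge\|b\|+Lr\sqrt K$, then
\[
\P\big[\exists x\in T:\ \|Hx-b\|_\infty\le4r\big]\ge1-o_K(1),
\]
uniformly in $n,T,b,r$.
\end{lemma}
\begin{proof}
We may assume that $r=1$, that $T$ is finite and that $K$ is large. Constants in this proof are absolute. Choose $J$ with $K^{1/3}\le2^J<2K^{1/3}$ and put $\varepsilon_j=2^{-j}\sqrt K$. Then $\varepsilon_j\ge\log K$ for $j\le J$.

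\smallskip\noindent\emph{Step 1: one round of correction.}
Let $1\le j\le J$, let $T'\subseteq T$ have width $w>0$, and let $d\in\R^K$ satisfy $\|d\|\le w$. We claim that with probability at least $1-1/K$ there are $e\in2^j\mathbb Z^K$ and a nonempty $T''\subseteq T'$ such that
\begin{equation}\label{eq:round}
\|e\|\le C\varepsilon_j,\qquad\max_{x\in T''}\|Hx-d-e\|_\infty\le2^j,\qquad w(T'')\ge\sqrt{w^2-\|d\|^2}-C\varepsilon_j .
\end{equation}
Append an independent row $g$ to $H$ to get $H^+$. Let $v=w^{-1}(d,\sqrt{w^2-\|d\|^2})$, a unit vector in $\R^{K+1}$. Let $x$ maximize $\ip v{H^+x}$ over $T'$, and call the maximum $W$. Its mean is $w$. Since $x$ depends only on $v^\top H^+$,
\[
H^+x=Wv+\|x\|(\zeta-\ip v\zeta v)
\]
for a standard Gaussian vector $\zeta\in\R^{K+1}$. Let $Q=[-2^{j-1},2^{j-1}]^K$. By concentration, outside an event of probability $1/(2K)$, the numbers $|W-w|$, $|\ip v\zeta|$ and $|\zeta_{K+1}|$ are at most $\log K$, and $\dist((\zeta_i)_{i\le K},Q)\le C\varepsilon_j$. In that case $\ip gx\ge\sqrt{w^2-\|d\|^2}-3\log K$, and $x$ belongs to
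\[
T^\circ=\{x'\in T':\dist(Hx'-d,Q)\le C\varepsilon_j\}.
\]
The set $T^\circ$ depends only on $H$. With probability at least $1-1/K$ over $H$, both conclusions have conditional probability at least $1/2$. Comparing the mean of $\max_{T^\circ}\ip g\cdot$ with its median then gives $w(T^\circ)\ge\sqrt{w^2-\|d\|^2}-4\log K$.

For $x'\in T^\circ$, round each coordinate of $Hx'-d$ toward zero to a multiple of $2^j$. The result $e(x')$ has norm at most $2\dist(Hx'-d,Q)\le C\varepsilon_j$. Taking $e^\beta=4^j$, the number of $k\in\mathbb Z^K$ with $\|k\|^2\le C16^{-j}K$ is at most
\[
e^{\beta C16^{-j}K}\Big(\sum_{l\in\mathbb Z}e^{-\beta l^2}\Big)^K\le e^{C'4^{-j}K}=e^{C'\varepsilon_j^2}.
\]
By \eqref{eq:union}, some level set $T''$ of $e(\cdot)$ satisfies \eqref{eq:round}.

\smallskip\noindent\emph{Step 2: iteration.}
Write $H=\sum_{j=1}^Js_jH_j$ with independent Gaussian matrices $H_j$, where $s_j=s4^{-j}$ and $s\le4$ is chosen so that $\sum s_j^2=1$. Start from $T_0=T$ and $e_0=0$. In round $j$, apply Step 1 to $H_j$, $T_{j-1}$ and $d_j=s_jb-4e_{j-1}$, obtaining $T_j$ and $e_j$.

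To check that this is allowed, put $\sigma_j^2=\sum_{i>j}s_i^2$, $\ell_0=L\sqrt K$ and $\ell_j=\ell_{j-1}-4\|e_{j-1}\|-C\varepsilon_j$. All $\ell_j$ are positive if $L$ is large. Suppose that $w(T_{j-1})\ge\sigma_{j-1}\|b\|+\ell_{j-1}$. By the triangle inequality in $\R^{K+1}$,
\[
\big\|\big(d_j,\ \sigma_j\|b\|+\ell_{j-1}-4\|e_{j-1}\|\big)\big\|\le\sigma_{j-1}\|b\|+\ell_{j-1}\le w(T_{j-1}).
\]
So Step 1 applies and gives $w(T_j)\ge\sigma_j\|b\|+\ell_j$. All rounds succeed with probability at least $1-J/K$.

Finally, $e_J=0$ because $C\varepsilon_J<2^J$. Hence $\sum_js_j(d_j+e_j)$ telescopes to $b$, and every $x\in T_J$ has $\|Hx-b\|_\infty\le\sum_js_j2^j\le4$.
\end{proof}

\subsection{Isolation forces projected Gaussian fields}

\begin{proposition}\label{prop:law}
Let $\Sigma_N\subseteq\Sph$ be compact. W.h.p., if $m$ locates a $(\delta,\delta')$-isolated cluster, then every $x\in\B(m,2\delta)$ satisfies
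\begin{equation}\label{eq:law}
\frac1M\sum_{a=1}^M\min\big(1,|\ip{g^a}x-\Pi(z_a)|\big)\le C\delta^{1/3}.
\end{equation}
The same holds if solutions are defined using $U_{t_N}$ in place of $U$, where $t_N\to0$.
\end{proposition}
\begin{proof}
Fix a continuous curve $\pi:[0,1]\to\R^N$ whose image contains $\Sph$. When $m$ locates a cluster, let $x^*$ be the first point of the cluster that $\pi$ visits, and put $h=Gx^*$. These depend only on $G$.

\smallskip\noindent\emph{Step 1: an initial segment of the right width.}
Take $I$ and $y$ as in \eqref{eq:hide}, and let $H$ consist of the rows in $I$. Condition on $I$ and the other rows. Put $r=(\delta+\delta')/2$, and let $T$ be the set of points of $\Sigma_N\cap\B(y,r)$ that satisfy the constraints outside $I$. If $m$ locates a cluster and $\|y-m\|<(\delta'-\delta)/2$, then the cluster consists exactly of the points of $T$ that also satisfy the constraints in $I$. We may therefore assume $T\ne\emptyset$.

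Let $T_s=T\cap\pi([0,s])$ and $W=(\Delta+C_1\delta)\sqrt K$, with $C_1$ a large constant. Let $s^*$ be the infimum of the $s$ with $w(T_s)\ge W$, or $s^*=1$ if there are none. Put $T^*=T_{s^*}$. By compactness, either $w(T^*)\ge W$ or $T^*=T$. The set $T^*$ has at most one point outside $\bigcup_{s<s^*}T_s$, so $w(T^*)\le W+2r$ by \eqref{eq:union}.

\smallskip\noindent\emph{Step 2: the segment contains $x^*$.}
This is clear if $T^*=T$, so suppose $w(T^*)\ge W$. Put $\hat y=y/\|y\|$ and $\zeta=H\hat y$. On $T^*$ we have $\ip x{\hat y}\in[1-r^2,1]$. Split this interval into $K$ equal parts. By \eqref{eq:union}, there are $q\in[1-r^2,1]$ and a compact $T'\subseteq T^*$ of width at least $W-r\sqrt{2\log K}$ on which $|\ip x{\hat y}-q|\le1/K$. The projection of $T'$ onto $\hat y^\perp$ lies in $\B(0,r)$ and has width at least $w(T')-1$.

Let $q\zeta+b$ be a point of $(U_{6r})^K$ nearest to $q\zeta$. With probability $1-o_K(1)$ we have $\|b\|\le(\Delta+8r)\sqrt K$ and $\|\zeta\|_\infty\le rK$. The restriction of $H$ to $\hat y^\perp$ is independent of $\zeta$. So for large $C_1$, Lemma~\ref{lem:hit} gives, with probability $1-o_K(1)$, a point $x\in T'$ with $\|Hx-q\zeta-b\|_\infty\le5r$. Its fields in $I$ lie in $U_r$, so it belongs to the cluster. Since $x^*$ is visited no later than $x$, we get $x^*\in T^*$.

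\smallskip\noindent\emph{Step 3: from the hidden rows to all rows.}
By Step 2, \eqref{eq:chevet} and the law of large numbers, the following holds outside an event of probability $o_K(1)+o_N(1)$. If $m$ locates a cluster, then
\[
\sum_{a\in I}(h_a-\ip{g^a}y)^2\le K(\Delta^2+C\delta),\qquad\sum_{a\in I}\dist(\ip{g^a}y,U)^2\ge K(\Delta^2-C\delta).
\]
By \eqref{eq:hide} we may replace $\ip{g^a}y$ by $z_a$. So the nonnegative numbers $e_a=(h_a-z_a)^2-\dist(z_a,U)^2$ have average at most $C\delta$ over $I$. They do not depend on $I$. By Chebyshev's inequality, the averages of $\min(1,e_a)$ over $I$ and over $[M]$ differ by more than $\delta$ with probability at most $1/(K\delta^2)$. Let $N\to\infty$ and then $K\to\infty$. We find that w.h.p., if $m$ locates a cluster, then $M^{-1}\sum_a\min(1,e_a)\le C\delta$.

Put $t=\delta^{1/3}$. If $|h_a-\Pi(z_a)|>t$, then either $e_a\ge t^2$, or $z_a$ is within $t$ of the midpoint of a gap of $U$. By Lemma~\ref{lem:gauss}, the fraction of such rows is at most $C\delta/t^2+Ct$. This proves \eqref{eq:law} for $x^*$. It extends to $\B(m,2\delta)$ because $\|G\|_\op\le C\sqrt N$.
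\end{proof}

\subsection{Located spherical clusters have margin much larger than \texorpdfstring{$1/N$}{1/N}}
For the rest of this section $\Sigma_N=\Sph$ and $\rho=(\delta'-\delta)/8$. Fix $c_0\in(0,1)$ such that distinct points of $\partial U$ are more than $4c_0$ apart. Let $\mu(t)$ be the signed distance from $t$ to $\partial U$, positive inside $U$ and truncated to $[-c_0,c_0]$. The \emph{margin} of $x\in\Sph$ is $\mar_G(x)=\min_a\mu(\ip{g^a}x)$.

Call $G$ \emph{regular} if $\|G\|_\op\le C_0\sqrt N$ and
\begin{equation}\label{eq:kashin}
\sqrt N\|\lambda\|\le C_0\big(\|G^\top\lambda\|+\|\lambda\|_1\big)\qquad\text{for all }\lambda\in\R^M .
\end{equation}
For large $C_0$ this holds w.h.p. Indeed, by a union bound, for small $\varepsilon$ all submatrices of $\lceil\varepsilon N\rceil$ rows have least singular value at least $\sqrt N/2$. Split $\lambda$ into its $\lceil\varepsilon N\rceil$ largest coordinates $\lambda'$ and the rest $\lambda''$. Then $\|\lambda''\|\le\|\lambda\|_1/\sqrt{\varepsilon N}$ and $\sqrt N\|\lambda'\|/2\le\|G^\top\lambda\|+\|G\|_\op\|\lambda''\|$.

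\begin{lemma}\label{lem:repair}
Let $G$ be within distance $1$ of a regular matrix. Let $x\in\Sph$ and $b\in\R^M$, with $\|b\|\le\beta\sqrt N$ and $\beta\le c$. There is $x'\in\Sph$ such that
\[
\|x'-x\|\le C\beta,\qquad\mar_G(x')\ge\min_a\mu((Gx+b)_a)-C\beta .
\]
In particular, if $\|F-G\|_\op\le\beta\sqrt N$, we can achieve $\mar_G(x')\ge\mar_F(x)-C\beta$.
\end{lemma}
\begin{proof}
For large $N$, the matrix $G$ satisfies \eqref{eq:kashin} with constant $2C_0$. The convex set $\{Gu+e:\|u\|\le1,\|e\|_\infty\le1\}$ has support function $\|G^\top\lambda\|+\|\lambda\|_1$, so it contains $\B(0,\sqrt N/(2C_0))$. Hence some $u$ has $\|u\|\le C\beta$ and $\|Gu-b\|_\infty\le C\beta$. Take $x'=(x+u)/\|x+u\|$. The claim follows because $\mu$ is $1$-Lipschitz and $|\mu(st)-\mu(t)|\le C|s-1|$ for all $t\in\R$ and $s\in[1/2,2]$.
\end{proof}

\begin{lemma}\label{lem:depth}
There is a sequence $\tau=\tau_N\le N^{-3/4}$ with $N\tau\to\infty$ such that w.h.p., if $m$ locates a $(\delta,\delta')$-isolated cluster, then the cluster contains a point of margin at least $\tau$.
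\end{lemma}
\begin{proof}
Choose $\eta\to0$ with $N\eta\to\infty$ and $\eta\E\|\nabla m\|^2\to0$. Put $\tau=(N\eta)^{1/4}/N$ and $n=\lceil(N\eta)^{1/8}\rceil$. Write $G=\sqrt{1-\eta}\,G'+\sqrt\eta\,G''$ with independent Gaussian matrices, and let $y=m(G')$. Then $y\approx m(G)$ by Hermite expansion. Fix a Lipschitz function $\psi:\R\to[-1,1]$ that equals $\mu'$ on $\{|\mu|<c_0\}$, and set $X=\psi(G'y)y^\top$, with $\psi$ applied coordinatewise.

Let $\mathcal B$ be the set of regular matrices $F$ with $\|F-G'\|_\op\le\delta\sqrt N$ that have a solution in $\B(y,\delta+\rho)$ but no point of margin at least $\tau$ in $\B(y,\delta+2\rho)$. Both $X$ and $\mathcal B$ depend only on $G'$. It suffices to prove that $\P[G\in\mathcal B]\to0$.

Suppose that $F$ and $F+tX$ both lie in $\mathcal B$, where $2\tau\le t\le2n\tau=o(1)$. Let $x\in\B(y,\delta+\rho)$ solve $F$, and put $h=Fx$ and $b=t(\psi(h)-Xx)$. Since $\|h-G'y\|\le C\delta\sqrt N$ and $|1-\ip xy|\le2\delta$, we have $\|b\|\le C\delta t\sqrt N$. Moreover $(F+tX)x+b=h+t\psi(h)$, and $\mu\ge t$ at every coordinate of this vector. Lemma~\ref{lem:repair} gives a point within $o(1)$ of $x$ whose margin for $F+tX$ is at least $(1-C\delta)t\ge\tau$. This contradicts $F+tX\in\mathcal B$.

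So the events $\{G+2j\tau X\in\mathcal B\}$, $0\le j<n$, are disjoint. Given $G'$, the laws of $G$ and $G+tX$ are within $t\|X\|/\sqrt\eta$ in total variation, and $\|X\|\le\sqrt M$. Therefore $\P[G\in\mathcal B]\le1/n+2n\tau\sqrt{M/\eta}\to0$.
\end{proof}

\subsection{The margin as a function of the disorder}
Define $V(G)=\max\{\mar_G(x):x\in\Sph\cap\B(m(G),\delta+4\rho)\}$ whenever this set is nonempty.

\begin{lemma}\label{lem:cut}
There are an open set $\cO\subseteq\R^{M\times N}$ and a slow function $\chi$, with values in $[0,1]$ and compact support in $\cO$, such that
\[
\E\chi^2\ge\P[m\text{ locates a $(\delta,\delta')$-isolated cluster}]-o(1)
\]
and the following hold on $\cO$.
\begin{enumerate}
\item[(i)] We have $\|G\|_\op\le C\sqrt N$, and $m$ locates a $(\delta+2\rho,\delta+6\rho)$-isolated cluster for the constraint set $U_{\tau/2}$.
\item[(ii)] $V$ is locally Lipschitz. Where it is differentiable, any maximizer $x$ satisfies $\sqrt N\,\nabla V=\lambda x^\top$ for some $\lambda$ with $\|\lambda\|\le C$, and $G^\top\lambda$ is parallel to $x$.
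\item[(iii)] If in addition $V<c_0$, then $\lambda_a=\sqrt N\,p_a\,\mu'(\ip{g^a}x)$, where $p$ is a probability vector supported on the rows that attain $\mar_G(x)$. In particular $\|p\|\le C/\sqrt N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the set of pairs $(F,y)$ such that $F$ is regular and $y$ locates a $(\delta,\delta')$-isolated cluster of $F$ that contains a point of margin at least $\tau$. For a small constant $c_1$, define
\[
D(G)=\inf_{(F,y)\in\mathcal Z}\Big(\frac{\|G-F\|}{c_1\tau\sqrt N}+\frac{\|m(G)-y\|}\rho\Big),\qquad\cO=\{D<1\},\qquad\chi=(1-2D)_+ .
\]
The function $\chi$ is slow because $m$ is slow and $N\tau\to\infty$. Lemma~\ref{lem:depth} gives the bound on $\E\chi^2$.

Let $(F,y)$ witness $D(G)<1$, and apply Lemma~\ref{lem:repair} in both directions with $\beta=c_1\tau$. First, $G$ has a point of margin at least $\tau/2$ in $\B(y,\delta+\tau)$. Second, every point of margin at least $\tau/2$ for $G$ is within $\tau$ of a solution of $F$. Since $\|m(G)-y\|<\rho$, this proves (i).

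By (i), moving the center of the ball in the definition of $V$ by less than $\rho$ does not change the maximum. Lemma~\ref{lem:repair} then shows that $V$ is locally $C/\sqrt N$-Lipschitz. It also follows that $V(GO)=V(G)$ for orthogonal matrices $O$ near the identity.

Now let $V$ be differentiable at $G$. For small $E$ we have $V(G+E)\ge\mar_{G+E}(x)$, with equality at $E=0$. Thus $\ip{\nabla V}E=0$ whenever $Ex=0$, which gives the form $\lambda x^\top$. Rotation invariance gives $\lambda^\top GJx=0$ for every antisymmetric $J$, so $G^\top\lambda$ is parallel to $x$. Finally, if $V<c_0$, differentiating the same inequality along $E=bx^\top$ gives
\[
\ip\lambda b/\sqrt N\ge\min\{\mu'(\ip{g^a}x)\,b_a:\ a\text{ attains }\mar_G(x)\}\qquad\text{for all }b\in\R^M.
\]
Part (iii) follows from the separation theorem.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Arbitrary weights}

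\begin{proof}[Proof of Theorem~\ref{thm:law}]
For large $C$ the claim is trivial unless $\delta$ is small. By Proposition~\ref{prop:law}, $\nu_x$ is within $C\delta^{1/3}$ of the empirical law of $(\Pi(z_a))_a$. The map $\Pi$ is Lipschitz apart from finitely many jumps, and $1-\delta\le\|m\|\le1$ when $m$ locates a cluster. So by Lemma~\ref{lem:gauss}, this empirical law is within $C\delta$ of the law of $\Pi(Z)$, outside an event of probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Fix $\theta<\theta_1<\theta_2<\alpha\P[Z\notin U]$. Choose $\Lambda$ so large that, when $\|G\|_\op\le C\sqrt N$ and $\|x-x'\|\le\varepsilon$, at most $(\theta_2-\theta_1)N$ fields of $x$ and $x'$ differ by more than $\Lambda\varepsilon$. The probability that some point of the $\varepsilon$-net has at least $\theta_1N$ fields within $(\Lambda+1)\varepsilon$ of $\partial U$ is at most
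\[
(B\varepsilon^{-\theta})^N\,2^M\,(C\Lambda\varepsilon)^{\theta_1N}.
\]
Fix $\varepsilon$ so that this tends to zero. Then w.h.p.\ no point of $\Sigma_N$ has $\theta_2N$ fields within $\varepsilon$ of $\partial U$. By Theorem~\ref{thm:law}, a point of a located cluster has at least $M(\P[Z\notin U]-C\delta^{1/3}/\varepsilon)$ such fields. For small $\delta$ this exceeds $\theta_2N$.
\end{proof}

\subsection{Auxiliary lemmas on slow maps}\label{sec:calc}
For a map $u$ with values in $\R^N$, define maps $Ru$ and $\Gamma u$ with values in $\R^M$ by
\[
(Ru)_a=\frac1{\sqrt N}\sum_i\frac{\partial u_i}{\partial G_{ai}},\qquad(\Gamma u)_a=\frac{\partial_a^*u}{\sqrt N},\qquad\text{so that}\qquad\frac{Gu}{\sqrt N}=\Gamma u+Ru .
\]
If $u$ is slow, then \eqref{eq:div}, applied row by row, gives
\begin{equation}\label{eq:gamma}
\E\|\Gamma u\|^2\le\alpha\E\|u\|^2+o(1).
\end{equation}
In particular $Ru$ is bounded in $L^2$.

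\begin{lemma}\label{lem:calc}
Let $f\in C_c^\infty(\R)$ and $\phi=(f(z_a))_a/\sqrt N$.
\begin{enumerate}
\item[(a)] $Rm\approx(Gm-z)/\sqrt N$.
\item[(b)] If $u$ is slow and $s$ is a slow scalar, then $R(su)\approx sRu$.
\item[(c)] There is a slow map $\xi$ into $\R^N$ with $R\xi\approx\phi$ and $\ip\xi m\approx\ip\phi{Rm}$. Its norm is bounded in terms of $\alpha$ and $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\partial_a^*m-z_a=\partial_a^*(m-\E_am)$. By \eqref{eq:div} and the Poincar\'e inequality, its second moment is at most $2\E\|\nabla_am\|^2$. These bounds sum to $o(N)$, so $\Gamma m\approx z/\sqrt N$.

(b) The difference has norm at most $\|\nabla s\|\|u\|/\sqrt N$.

(c) We have $\E\|\nabla z_a\|^2\le1+\E\|\nabla m\|^2$, so $\phi$ is slow. Let $g_i$ be column $i$ of $G$, and put $\xi^\circ_i=\ip{g_i}{\E^i\phi}/\sqrt N$. In the same way, $\E\|\nabla\xi^\circ\|^2\le\E\|\phi\|^2+\E\|\nabla\phi\|^2=o(N)$. The column version of Lemma~\ref{lem:gauss} gives $\|\xi^\circ\|\approx\|\phi\|$. Let $\xi$ be the projection of $\xi^\circ$ onto the ball of radius $1+\sup\|\phi\|$. Then $\xi$ is slow, and it equals $\xi^\circ$ on an open set of probability $1-o(1)$.

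Differentiating gives $R\xi^\circ=N^{-1}\sum_i\E^i\phi$. By the Poincar\'e inequality, $\E\|R\xi^\circ-\phi\|^2\le\E\|\nabla\phi\|^2/N\to0$. The column version of the estimate in (a) gives
\[
\ip{\xi^\circ}m\approx\frac1{\sqrt N}\sum_im_i\Big(\ip{g_i}\phi-\sum_a\frac{\partial\phi_a}{\partial G_{ai}}\Big)=\frac{\partial^*(\phi m^\top)}{\sqrt N}+\ip\phi{Rm}.
\]
The first term on the right tends to zero by \eqref{eq:div}, since $\phi m^\top$ is slow.
\end{proof}

Choose $x$ and $\lambda$ measurably as in Lemma~\ref{lem:cut}, and set them to zero outside $\cO$. The next identity expresses the invariance of the Gaussian measure under rotations of a single row.

\begin{lemma}\label{lem:rot}
If $u,v$ are slow maps into $\R^N$ with compact support in $\cO$, then
\[
\E\big[\ip\lambda{\Gamma u}\ip xv-\ip\lambda{\Gamma v}\ip xu\big]\to0.
\]
\end{lemma}
\begin{proof}
Let $Y$ be smooth, and integrate by parts in row $a$. The second derivatives of $Y$ cancel, which leaves
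\[
\E\big[(\partial_a^*u)\ip v{\nabla_aY}-(\partial_a^*v)\ip u{\nabla_aY}\big]=\E\ip{(\nabla_av)u-(\nabla_au)v}{\nabla_aY}.
\]
By mollification near the supports of $u$ and $v$, this holds for $Y=\sqrt NV$, for which $\nabla_aY=\lambda_ax$. Sum over $a$ and divide by $\sqrt N$. Since $\|\lambda\|\le C$ and $u,v$ are bounded, the right side becomes $O(N^{-1/2}\E[\|\nabla u\|+\|\nabla v\|])=o(1)$.
\end{proof}

\subsection{Proof of the main obstruction theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\alpha\P[Z\notin U]>1$ is Theorem~\ref{thm:dim} with $B=3$ and $\theta=1$. So assume $\alpha\Delta^2\ne1$. By Lemma~\ref{lem:cut} it suffices to show that $P:=\E\chi^2\to0$.

Let $f_0(t)=\Pi(t)-t$, so that $\E f_0(Z)^2=\Delta^2$. Given a small $\varepsilon>0$, choose $f\in C_c^\infty(\R)$ with $\E(f-f_0)(Z)^2\le\varepsilon^2$, and take $\phi,\xi$ from Lemma~\ref{lem:calc}. Below, $o_\delta(1)$ denotes a quantity bounded by a function of $(\alpha,U,f,\delta)$ that tends to zero with $\delta$. This function does not depend on $m$ or $\delta'$. The constants $c$, $C$ and those in $O(\varepsilon)$ do not depend on $f$.

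\smallskip\noindent\emph{Step 1: the two symmetries.}
Put $u=\chi m$ and $v=\chi(\xi-\ip\xi mm)$. On $\cO$ we have $\|x-m\|\le2\delta$, so $|\ip xv|\le o_\delta(1)\chi$. By Cauchy--Schwarz and \eqref{eq:gamma},
\[
\big|\E\ip\lambda{\Gamma u}\ip xv\big|\le o_\delta(1)P+o(1).
\]
Since $G^\top\lambda/\sqrt N$ is a bounded multiple of $x$, we also have $|\ip\lambda{\Gamma v+Rv}|\le o_\delta(1)\chi$. Lemma~\ref{lem:rot} now gives
\begin{equation}\label{eq:upper}
|\E\,\Xi|\le o_\delta(1)P+o(1),\qquad\text{where }\ \Xi=\chi\ip xm\ip\lambda{Rv}.
\end{equation}
The variable $\Xi$ is bounded in $L^2$. With $d=(Gm-z)/\sqrt N$, Lemma~\ref{lem:calc} gives
\begin{equation}\label{eq:xi}
\Xi\approx\chi^2\ip xm\big(\ip\lambda\phi-\ip\phi d\ip\lambda d\big).
\end{equation}

\smallskip\noindent\emph{Step 2: evaluation by the projection law.}
We work on $\cO$, outside an event of probability $o(1)$. Put $h=Gx$, so that $\|h-Gm\|\le C\delta\sqrt N$. By Lemma~\ref{lem:cut}(i), Proposition~\ref{prop:law} applies to $x$. By Lemma~\ref{lem:gauss}, the empirical law of $z$ is within $3\delta$ of $\mathcal N(0,1)$ in $W_2$.

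Call row $a$ \emph{good} if $|h_a-\Pi(z_a)|\le\delta^{1/6}$, and \emph{bad} otherwise. The fraction of bad rows is at most $C\delta^{1/6}$. Hence
\begin{equation}\label{eq:bad}
\frac1N\sum_{a\text{ bad}}(1+z_a^2)=o_\delta(1).
\end{equation}
As $f$ is bounded and $\|h-z\|\le C\sqrt N$, bad rows contribute $o_\delta(1)$ to $\ip\phi d$. Therefore
\begin{equation}\label{eq:phid}
\ip\phi d=\alpha\E[f(Z)f_0(Z)]+o_\delta(1)=\alpha\Delta^2+O(\varepsilon)+o_\delta(1).
\end{equation}

Some good row has $z_a\notin U$, so $V\le\delta^{1/6}<c_0$ and Lemma~\ref{lem:cut}(iii) applies. On the support of $p$, the field $h_a$ is within $\delta^{1/6}$ of $\partial U$, and in particular it is bounded. Put
\[
Q=\sum_ap_a\,\mu'(h_a)f_0(z_a).
\]
Cauchy--Schwarz, the bound $\|p\|\le C/\sqrt N$ and \eqref{eq:bad} give
\begin{equation}\label{eq:Q}
|Q|\le C,\qquad\ip\lambda\phi=Q+O(\varepsilon)+o_\delta(1),\qquad\ip\lambda d=Q+o_\delta(1).
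\end{equation}

We claim that $Q\ge c$. Consider a good row in the support of $p$. If $z_a\notin U$, then $\Pi(z_a)$ is the boundary point nearest to $h_a$, so $\mu'(h_a)f_0(z_a)=\dist(z_a,\partial U)$. If $z_a\in U$, then $f_0(z_a)=0$ and $\dist(z_a,\partial U)\le2\delta^{1/6}$. Hence
\[
Q\ge\sum_ap_a\dist(z_a,\partial U)-o_\delta(1).
\]
By Cauchy--Schwarz, the rows with $\dist(z_a,\partial U)\le t$ have total $p$-mass at most $C\sqrt{t+o_\delta(1)}$. This is below $1/2$ for a small constant $t$ and small $\delta$, which proves the claim.

\smallskip\noindent\emph{Step 3: conclusion.}
By \eqref{eq:phid} and \eqref{eq:Q}, the bracket in \eqref{eq:xi} equals $(1-\alpha\Delta^2)Q+O(\varepsilon)+o_\delta(1)$. Choose $\varepsilon$, and then $\delta$, small in terms of $\alpha$ and $U$. Then the bracket has the sign of $1-\alpha\Delta^2$ and absolute value at least $c|1-\alpha\Delta^2|/2$. Since $\Xi$ is bounded in $L^2$, events of probability $o(1)$ contribute $o(1)$ to its mean. So
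\[
|\E\,\Xi|\ge\tfrac c4\,|1-\alpha\Delta^2|\,P-o(1).
\]
For $\delta\le\delta_0(\alpha,U)$, this and \eqref{eq:upper} force $P\to0$.
\end{proof}

\subsection{The exceptional density}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Solutions exist w.h.p.\ at every fixed density below $\aG$ \cite{ST03,Sto13}. So they exist w.h.p.\ if $M_N/N$ increases to $\aG$ slowly enough. We may assume $\delta<1$. Let $\cA_N(G)$ be the minimizer over the unit ball of
\[
F_G(x)=\|x\|^2+\Lambda N^{-1/2}\|(\kappa\one-Gx)_+\|.
\]
Strong convexity gives $F_G(x)\ge\min F_G+\|x-\cA_N(G)\|^2$. Hence $\|\cA_N(G)-\cA_N(\widetilde G)\|^2\le2\Lambda\|G-\widetilde G\|_\op/\sqrt N$, and the algorithm is stable for every fixed $\Lambda$.

Apply \eqref{eq:gordon} with $\kappa/s$ in place of $\kappa$, for $s$ in a fine grid. W.h.p., uniformly in $s\in[0,1]$,
\[
\min_{\|x\|=s}N^{-1/2}\|(\kappa\one-Gx)_+\|\ge\big(\aG\E(\kappa-sZ)_+^2\big)^{1/2}-s-o(1).
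\]
Since $\kappa>0$, the continuous function of $s$ on the right is positive on $[0,1)$. So for large $\Lambda=\Lambda(\delta)$, w.h.p.\ $F_G\ge1$ wherever $\|x\|^2\le1-\delta^2$. Then $\min F_G\ge1-\delta^2$. Every solution has $F_G=1$, and therefore lies within $\delta$ of $\cA_N(G)$.
\end{proof}

\subsection{Existence of isolated clusters}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Here $c,C$ are absolute constants. Write $\Phi=\Phi(\kappa)$, $t=1/(100|\kappa|)$ and $M_1=\lfloor N/(10\Phi)\rfloor$. We reveal the rows in three batches.

\smallskip\noindent\emph{Step 1: many separated pieces.}
Call a solution of the first $M_1$ rows \emph{confined} if no other such solution makes an angle in $[5t,1/(3|\kappa|)]$ with it. Let $\mathcal L=[\kappa,\kappa+t]$ and
\[
\Psi=b_0\big(\one_{[\kappa,\infty)}+b_1\one_{\mathcal L}+b_2\one_{[0,\infty)}\big).
\]
Choose $b_1$ so that $b_1\P[Z\in\mathcal L]=2000\Phi$, then $b_2$ so that $\E Z\Psi(Z)=0$, and then $b_0$ so that $\E\Psi(Z)=1$. Gaussian tail estimates give $b_1\le C$, $0<b_2\le C|\kappa|\Phi$ and $|b_0-1|\le C|\kappa|\Phi$. So for each fixed $p\in(1,2]$ and sufficiently negative $\kappa$, we have $\E|\Psi(Z)-1|^p\le C\Phi$.

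Let $\nu(dx)=\prod_{a\le M_1}\Psi(\ip{g^a}x)\,dx$, where $dx$ is the uniform probability measure on $\Sph$. This measure is supported on solutions. Let $\varrho(q)=\E\Psi(Z)\Psi(Z')$ for standard normals of correlation $q$. By Hermite expansion, $\varrho(q)=1+\sum_{k\ge2}\psi_k^2q^k\le1+C\Phi$. Thus $\varrho(q)^{M_1}\le e^{C_2N}$ for an absolute constant $C_2$. Fix an absolute $q_0<1$ such that two uniform points have $|\ip x{x'}|>q_0$ with probability at most $e^{-(C_2+1)N}$. For $|q|\le q_0$ and sufficiently negative $\kappa$, hypercontractivity gives
\[
\varrho(q)-1\le(q/q_0)^2\,\|\Psi-1\|_{L^{1+q_0}}^2\le q^2\Phi .
\]
Hence $\varrho(q)^{M_1}\le e^{Nq^2/10}$ in this range. It follows that
\begin{equation}\label{eq:second}
\E\,\nu(\Sph)^2\le C,\qquad\E\,\nu^{\otimes2}\{\ip x{x'}>q_0\}\le e^{-N}.
\end{equation}

Now fix $x$ and tilt the law of the rows by $\prod_a\Psi(\ip{g^a}x)$. W.h.p.\ at least $100N$ fields of $x$ lie in $\mathcal L$. The components of these rows orthogonal to $x$ are still independent Gaussians. Apply \eqref{eq:gordon} with margin $0$ to $100N$ of them. Since $\sqrt{50}-1>5$, w.h.p.\ every unit vector $u\perp x$ has $\ip{g^a}u\le-1/2$ for one of these rows. For $\vartheta\in[5t,1/(3|\kappa|)]$, the field of $x\cos\vartheta+u\sin\vartheta$ in that row is at most
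\[
\kappa+t+|\kappa|\vartheta^2/2-(\sin\vartheta)/2<\kappa .
\]
So $x$ is confined, and therefore $\E\nu(\text{confined})\to1$.

By \eqref{eq:second} and the Paley--Zygmund and Markov inequalities, with probability at least $c$ we have both $\nu(\text{confined})\ge1/2$ and $\nu^{\otimes2}\{\ip x{x'}>q_0\}\le e^{-N/2}$. Sampling from $\nu$ then yields $n_0=\lceil e^{t^2N}\rceil$ confined solutions $x_j$ with pairwise inner products at most $q_0$. Let the \emph{piece} $W_j$ be the set of solutions within angle $5t$ of $x_j$. Distinct pieces are at distance at least $c$. Each piece is at distance at least $1/(4|\kappa|)$ from all solutions outside it.

\smallskip\noindent\emph{Step 2: a piece of bounded width.}
Condition on this event, and add $M_1$ further rows one at a time. Each row shrinks the pieces. Let $n_k$ be the number of nonempty pieces after $k$ rows. By \eqref{eq:union}, $w(\bigcup_jW_j)\le7t\sqrt N$. Since $\E(\kappa-Z)_+^2\sim2\Phi/\kappa^2$ as $\kappa\to-\infty$, we have $M_1\E(\kappa-Z)_+^2\ge(40t)^2N$. So \eqref{eq:gordon} gives $n_{M_1}=0$ w.h.p.

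Put $\ell=t^2N/2$. Let $D_k=\min(\ell,\log(n_k/n_{k+1}))$ if $n_k\ge e^\ell$, and $D_k=0$ otherwise. Then $\sum_{k<M_1}D_k\ge\ell$ w.h.p.

Given the past, $\P[D_k\ge s]\le Ce^{-cs}$. To see this for $C\le s\le\ell$, sample $\lfloor e^s/2\rfloor$ distinct nonempty pieces uniformly, and take one point from each. If $D_k\ge s$, the next row destroys all sampled pieces with probability at least $1/2$ over the sample. But the points are $c$-separated. By Sudakov's minoration and concentration, their fields in the next row are all negative with probability at most $e^{-cs}$.

A piece of width more than $w_0$ is destroyed by the next row with probability at most $e^{-w_0^2/2}$. If all nonempty pieces are this wide, Markov's inequality gives $\P[D_k\ge s]\le e^{-w_0^2/2}/(1-e^{-s})$. For large $w_0=w_0(\kappa)$, the two tail bounds then make the conditional mean of $D_k$ at most $\ell/(2M_1)$. In every case this conditional mean is at most $C$. Summing over $k$ gives
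\[
(1-o(1))\ell\le\ell/2+C\sum_{k<M_1}\P[\text{at time $k$, some nonempty piece has width at most }w_0].
\]
Averaging over the first batch, we find a deterministic $k=k_N<M_1$ at which such a piece exists with probability bounded below. Pass to a subsequence along which $(M_1+k_N)/N\to\alpha\in[1/(10\Phi),1/(5\Phi)]$. So far nothing depends on $\delta$.

\smallskip\noindent\emph{Step 3: trimming the piece.}
Let $W$ be such a piece, and fix $x_0\in W$. By Sudakov's minoration, the set $\{x\in W:\|x-x_0\|\ge\delta/2\}$ is covered by at most $J=J(w_0,\delta)$ balls of radius $\delta/8$ with centers in that set. For one such ball, let $u$ be the unit vector along the component of its center orthogonal to $x_0$. Then $\ip ux\ge\delta/4$ on the ball.

Write a new row as $g=g'+\ip guu$. With probability bounded below in terms of $w_0$, $\delta$ and $\kappa$,
\[
\ip{g'}{x_0}\ge0,\qquad\max_{x\in W}\ip{g'}x\le w_0+3,\qquad\ip gu<-4(w_0+3+|\kappa|)/\delta .
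\]
Such a row keeps $x_0$ and removes every point of $W$ in the ball. Add $J$ rows, one for each ball, and ask any spare rows only to keep $x_0$. With probability bounded below, what remains of $W$ is nonempty and has diameter at most $\delta$. Its separation from the other solutions is preserved, and the limiting density is unchanged.
\end{proof}

\section{Discussion}\label{sec:disc}

For half-space constraints, Theorem~\ref{thm:main} and Proposition~\ref{prop:convex} cover every pair $(\kappa,\alpha)$ except $(0,2)$. For other sets $U$, at most one density is left undecided. We expect that the exception requires convexity.

\begin{problem}
Show that \eqref{eq:hard} also holds at $\alpha=\aG$, for small $\delta$, when $U$ is not an interval.
\end{problem}

Our proof needs the cluster to have small radius, and it gives no rate in \eqref{eq:hard}.

\begin{problem}
In the negative spherical perceptron, how large must an isolated cluster be before a stable algorithm can locate it?
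\end{problem}

Finally, Lemma~\ref{lem:hit} treats one field per pattern. A network with several hidden units has a vector of fields for each pattern, and the Gaussian width would have to be replaced by a matrix-valued quantity.

\begin{problem}
Prove a projection law for two-layer networks.
\end{problem}

\end{document}
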